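# CPS: A Sound and Complete Independence Algorithm for Admissible Path Cancellations under Positivity

Claude

*Autonomous unpublished manuscript*

When paths in a causal graph cancel, the distribution has independences that d-separation does not show, and these can force further independences. **We determine exactly which ones are forced**, for strictly positive finite-valued distributions and any number of cancellations that meet a graphical condition called **admissibility**. The algorithm runs in polynomial time and finds consequences that the graphoid axioms miss. Without admissibility, the problem is PSPACE-hard even when every cancellation is a marginal independence.

## Conditional Independence Fundamentals

- **Graphs.** $G$ is a DAG on $V$. The family of $v$ is $Fa(v)=\{v\}\cup Pa(v)$. The set $An(S)$ consists of $S$ and its ancestors.
- **Distributions.** Variables take finitely many values, with no bound on their number. $P$ is **positive** if every joint value has positive probability. It is **Markov** if it is a product of kernels $p_v=p(v\mid Pa(v))$.
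- **Statements.** In $A\perp\!\!\!\perp B\mid C$ the three sets are disjoint. We call $A$ and $B$ the **sides**.
- **Forcing.** $G$ and a list $\Sigma$ of statements **force** $X\perp\!\!\!\perp Y\mid Z$ if it holds in every positive Markov distribution that satisfies $\Sigma$.
- **Splitting.** A positive function **splits** for a statement if it is the product of a function free of $B$ and a function free of $A$. The statement holds exactly when $p(A,B,C)$ splits.
- **Interactions.** Let $\Delta_u f$ be $f$ minus its value with $u$ set to a fixed reference value, and put $\Delta_{uw}=\Delta_u\Delta_w$.
- **Pairwise Markov property** [Lauritzen'96]. Let $p$ be positive, with $\Delta_{uw}\log p=0$ for all nonadjacent $u,w$ in an undirected graph. Then every separation in that graph is an independence of $p$.

**Example (A cancellation need not pass along a path).** Take $x\to a\to b\to y$ and $b\leftarrow k\to y$. Let $x,k$ be independent fair bits. Set $a=x$, $b=a+k$ and $y=b+k$ modulo 2, flipping each result independently with probability $1/4$.

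Then $a\perp\!\!\!\perp b$, and the only d-connecting path from $x$ to $y$ contains the cancelled edge $a\to b$. Yet $x$ and $y$ are dependent.

## Earlier Criteria

- Conservative PC [Ramsey et al.'06] marks triples at which orientation faithfulness fails. RCPC [Lee and Kocaoglu] traces these failures to cancelled paths, and passes marks between statements by comparing their paths. This raises our question: which independences follow from given cancellations?
- Complete polynomial-time criteria are classical for a DAG alone [Geiger, Verma and Pearl'90], for marginal statements [Geiger, Paz and Pearl'91], and for statements that mention every variable [Geiger and Pearl'93]. Theorem 1 covers the positive case of all three.
- [Drton et al.'24] study a linear Gaussian DAG with one extra statement. They give an algebraic sufficient condition for implication, and determine when the model is a union of DAG models.
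- Without positivity, implication from two DAGs is undecidable [Li'24].

Our proofs use the c-component factorization of [Tian and Pearl'02]. The splitting rule extends the procedure of [Geiger, Paz and Pearl'91]. The parity construction builds on theirs and on the hedge construction of [Shpitser and Pearl'06]. Adding log odds ratios across common children underlies a known rule for positive distributions [Spohn'94].

## The Graphoid Axioms Are Not Complete

The graphoid axioms are symmetry, decomposition, weak union, contraction and intersection.

**Proposition 1.** Let $G$ be $a\to b\to c\to d$ with $b\leftarrow h\to d$. The statement $\{a,d\}\perp\!\!\!\perp\{b,c\}$ forces $a\perp\!\!\!\perp d$. This implication fails without positivity. It cannot be derived by applying the graphoid axioms to the statement and the d-separations.

*Proof.* A positive Markov distribution satisfies the identity of [Verma and Pearl'90]:
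$$\sum_b p(b\mid a)\,p(d\mid a,b,c)=\sum_h p(h)\,p(d\mid c,h).$$
The extra statement turns the left side into $p(d\mid a)$. The right side is free of $a$, so $a\perp\!\!\!\perp d$.

Without positivity, take independent fair bits $a,h$ and set $b=c=a+h$ and $d=c+h$. The extra statement holds, but $d=a$.

Let $I_1$ be the d-separations. Let $I_2$ be the separations of the undirected graph on $\{a,b,c,d\}$ with edges $a-d$ and $b-c$. Each set is closed under the axioms, and neither contains $a\perp\!\!\!\perp d$. We show that their union is closed.

The only nontrivial member of $I_1$ that omits $h$ is $a\perp\!\!\!\perp c\mid b$, and it belongs to $I_2$. So only a rule with two premises, exactly one of which mentions $h$, could leave the union. This must be contraction, applied to $X\perp\!\!\!\perp Y\mid Z$ and $X\perp\!\!\!\perp W\mid Y\cup Z$ with $h\in W$ and $Y\neq\emptyset$.

The second premise is a d-separation, which requires $X=\{c\}$ and $b\in Y\cup Z\subseteq\{a,b\}$. The first premise is therefore $c\perp\!\!\!\perp a\mid b$. Both premises lie in $I_1$, and so does the conclusion. ∎

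## Sites of Cancellation

Fix a statement $\sigma=(A\perp\!\!\!\perp B\mid C)$ and put $M=A\cup B\cup C$. Inside $An(M)$, join each vertex outside $M$ to its children. The connected components are the **blocks** of $\sigma$. A block $D$ has

- **interior** $D\setminus M$,
- **heads** $D\cap M$,
- **boundary** $Fa(D)\cap M$.

A block is **mixed** if its boundary meets both sides. Mixed blocks are where paths from $A$ to $B$ must cancel. A mixed block is **large** if its interior is nonempty. Otherwise it is a single vertex. Each block is considered together with its statement.

A list $\Sigma$ is **admissible** if:

- **(A1)** For each statement, either no mixed block has a head in $C$, or no mixed block is large.
- **(A2)** No vertex is interior to one mixed block and on the boundary of another.

Both conditions can be checked in polynomial time. Blocks of different statements may overlap. Admissible lists include:

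- any single statement with $C=An(C)$, such as a marginal independence between two sets;
- any number of statements with $M=An(M)$, such as those defining a Markov network on $V$;
- any number of marginal statements that avoid a fixed set of unmeasured vertices and each mention all their measured ancestors.

From now on $\Sigma$ is admissible. Let $H$ be the union of the interiors of all large blocks. Let $J_\sigma$ be the set of single-vertex mixed blocks of $\sigma$, and put $J=\bigcup_\sigma J_\sigma$.

By (A2), the family of a vertex in $J$ avoids $H$, so no vertex of $J$ lies in a large block. By (A1), every head of a large block lies on a side of its statement.

## Cancelled-Path Separation (CPS) Algorithm

The input is $G$, $\Sigma$ and a query $X\perp\!\!\!\perp Y\mid Z$. Put $T=X\cup Y\cup Z$.

**Step 1: Remove edges.** For distinct $u,w$, let $\mathcal X_{uw}$ be the space of vectors $x\in\mathbb R^J$ such that

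- $x_v=0$ unless $u,w\in Fa(v)$ in the current graph;
- $\sum_{v\in J_\sigma}x_v=0$ for every $\sigma\in\Sigma$ that has $u,w$ on opposite sides.

**R1:** If $u\to v$, $v\in J$, and $x_v=0$ for all $x\in\mathcal X_{uv}$, delete this edge.

Apply R1 until nothing changes. Parents, ancestors and the spaces $\mathcal X_{uw}$ now refer to the resulting graph. The blocks, $H$ and $J$ stay as they were.

**Step 2: Refine cells.** For $F\subseteq V$, use the following terms.

- The **components** of $F$ are obtained by joining each vertex of $F\cap H$ to its children in $F$. Its **pieces** are defined in the same way with $H\setminus T$ in place of $H$.
- $F$ is **sealed** if $F\cap H\cap T=\emptyset$.
- Two vertices **clash in $F$** if $F$ is sealed and lies in a large block whose statement has them on opposite sides. Clashes persist when $F$ shrinks.

A **cell** is a pair $(R,F)$ with $R\subseteq F$. We call $R$ its **roots** and $F$ its **carrier**. An **input** is a parent of $F$, outside $F$, that fails to clash with at least one root. The **scope** consists of the roots and inputs.

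Start with the single cell $F=An(T)$, $R=F\setminus(H\setminus T)$. Apply these rules in any order until none applies.

**R2:** If $F$ has several components $F_j$, replace the cell by the cells $(R\cap F_j,F_j)$.

**R3:** If two roots clash because of a statement with sides $A,B$, replace the cell by $(R\cap A,F)$ and $(R\cap B,F)$.

**R4:** If a root $u\notin T$ has no child in $F$ and is not an input of any cell, remove $u$ from $R$.

After each rule, **trim**: discard cells without roots, and delete from each carrier the vertices with no directed path inside it to a root.

**Step 3: Separate.** Let $L$ be the set of all remaining roots. Each $v\in J\cap L$ now forms a cell $(\{v\},\{v\})$. Call the other cells **ordinary**. Build an undirected graph $\Gamma$ on $L$:

- For each piece $K$ of an ordinary cell, join every two vertices of $Fa(K)$ that are in the cell's scope.
- Also join $u,w$ if some $x\in\mathcal X_{uw}$ has $\sum_{v\in J\cap L}x_v\ne0$.

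Accept the query if $Z$ separates $X$ from $Y$ in $\Gamma$.

**Theorem 1.** Let $G$ be a DAG and $\Sigma$ an admissible list. CPS runs in polynomial time. It accepts $X\perp\!\!\!\perp Y\mid Z$ if and only if this independence holds in every strictly positive finite-valued distribution that is Markov to $G$ and satisfies $\Sigma$.

**Corollary.** For admissible $\Sigma$, some positive Markov distribution has exactly the independences that CPS accepts. Hence $\Sigma$ and a list of observed dependences can occur together in a positive Markov distribution if and only if CPS accepts none of the corresponding independences.

*Proof of the corollary.* Take a counterexample for each rejected query, and give each vertex the tuple of its values in independent draws from them. A statement holds in this product exactly when it holds in every factor. ∎

**Example 1 (Application of R2–R4).** In Proposition 1, the large block is $\{h,b,d\}$. R2 isolates it, and R3 gives the cells $(\{b\},\{h,b\})$ and $(\{d\},\{h,d\})$. Neither has an input. R4 removes $c$ and then $b$, so CPS accepts $a\perp\!\!\!\perp d$.

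If we add $h\to c$, the cell of $d$ keeps the carrier $\{h,b,c,d\}$. It has $a$ as an input, so the independence is no longer forced.

**Example 2 (Application of R1).** Let $u\to w$ have common children $c_1,c_2,c_3$. Suppose $u\perp\!\!\!\perp w$ holds given any two of the children, and also given all three. The equations are
$$x_w+x_{c_i}+x_{c_j}=0\quad(i\ne j),\qquad x_w+x_{c_1}+x_{c_2}+x_{c_3}=0.$$
Their only solution is zero. R1 deletes $u\to w$, and $u\perp\!\!\!\perp w$ is forced given every set of the children.

## CPS Is Sound

Fix a positive Markov distribution. Call $F$ **closed** if it contains every parent of its members that lies in $H$. Its **heads** are $F\setminus H$. By (A2), mixed blocks are closed and the two meanings of head agree. For $R\subseteq F$, put
$$k_{R,F}=\sum_{F\setminus R}\ \prod_{v\in F}p_v,\qquad q_F=k_{F\setminus H,\,F},$$
where the sum is over the values of the indicated vertices. Once the parents outside $F$ are fixed, $q_F$ is a positive distribution on the heads.

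Call $F'\subseteq F$ **ancestral in $F$** if it contains all parents in $F$ of its members. Summing out $F\setminus F'$ in reverse topological order gives
$$k_{R,F}=k_{R,F'}\qquad\text{for }R\subseteq F'.\tag{1}$$

Fix a topological order. For a head $v$ of a closed set $F$, let $\rho_v^F$ be the conditional distribution of $v$ given the earlier heads under $q_F$. If $F_0$ is the component of $v$, then
$$\rho_v^F=\rho_v^{F_0}.\tag{2}$$

To see this, let $F^+$ be the ancestors inside $F$ of the heads up to $v$. Let $F^-$ be those of the heads before $v$. By (1), $\rho_v^F=q_{F^+}/q_{F^-}$. Both terms factor over the components of $F$, and $F^+\setminus F^-\subseteq F_0$. The other components cancel, and (1) applied inside $F_0$ gives (2).

**Lemma 1.** Let $F$ be closed with all heads in $A\cup B$, and suppose $q_F$ splits for the sides $A,B$.

a) For every set $R$ of heads, $k_{R,F}=k_{R\cap A,F}\,k_{R\cap B,F}$. The first factor is free of $B$ and the second is free of $A$.

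b) If $F'$ is ancestral in $F$, or is a union of components of $F$, then $q_{F'}$ splits.

*Proof.* Write $q_F=\phi\psi$, with $\phi$ free of $B$ and $\psi$ free of $A$. Sum $\phi$ over the heads in $A$ and $\psi$ over the heads in $B$. The two sums have product 1, so we may divide each factor by its sum. Taking margins gives a).

Part a) and (1) settle the ancestral case of b). They also show that each $\rho_v^F$ is a ratio of split functions, so it splits. For a union of components, (2) expresses $q_{F'}$ as the product of $\rho_v^F$ over the heads of $F'$. ∎

**Lemma 2.** A positive Markov distribution satisfies $\Sigma$ if and only if

i) $q_D$ splits for every large block $D$, and

ii) $\prod_{v\in J_\sigma}p_v$ splits for every $\sigma\in\Sigma$.

*Proof.* The margin $p(A,B,C)$ is a product with one factor per block, and each factor depends only on that block's boundary. The factors of unmixed blocks split. So $\sigma$ holds exactly when the product over its mixed blocks splits. This proves sufficiency.

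If $\sigma$ has no large block, necessity is immediate. Otherwise, by (A1), the union of its mixed blocks is closed with heads in $A\cup B$. Its components are those blocks, so Lemma 1b) applies. ∎

Now assume that the distribution satisfies $\Sigma$.

**R1 is valid.** By Lemma 2, at every joint value,
$$(\Delta_{uw}\log p_v)_{v\in J}\in\mathcal X_{uw}.\tag{3}$$
If R1 applies to $u\to v$, then $\Delta_{uv}\log p_v=0$. Thus $p_v=\phi\psi$, with $\phi$ free of $u$ and $\psi$ free of $v$. Normalization gives $p_v=\phi/\sum_v\phi$, which is free of $u$. The Markov property and (3) therefore survive the deletion.

**Lemma 3.** The following hold throughout Step 2.

1. Each carrier $F$ is closed, and $q_{F\cap D}$ splits for every large block $D$.
2. In each cell, $R\subseteq F\setminus(H\setminus T)$. Every other vertex of $F\setminus(H\setminus T)$ clashes with all the roots.
3. The root sets are disjoint. Their union $L$ contains $T$ and all inputs.
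4. Each $k_{R,F}$ depends only on the scope of its cell, and $p(L)=\prod_{\text{cells}}k_{R,F}$.

*Proof.* Carriers arise from $V$ by taking ancestral subsets and components. On $F\cap D$, these operations take ancestral subsets and unions of components. Lemmas 1b) and 2 give item 1.

Item 2 holds initially, and clashes persist. Vertices that lose root status in a cell through R3 clash with all its remaining roots. A root removed by R4 is trimmed from the carrier. So item 2 is preserved.

For item 3, let $u$ be an input of a new cell obtained from $(R,F)$. If $u\notin F$, it was already an input. If $u\in F$, closedness of the new carrier gives $u\notin H$, and item 2 gives $u\in R$. A root removed by R4 is not an old input, and it cannot become a new one because it has no child in $F$. The rest of item 3 is immediate.

For item 4, first consider an unsealed carrier. It has no clashes, so every outside parent is an input, and the claim about scope follows.

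In a sealed carrier, not clashing is an equivalence relation on the heads. Apply Lemma 1a) once for each large block containing $F$. This shows that the classes are mutually independent under $q_F$. It also shows that the margin of each class is free of every vertex clashing with it. By item 2, $R$ is a union of classes. This proves the claim about scope and gives
$$k_{R,F}=\prod_{v\in R}\rho_v^F.\tag{4}$$

The product formula holds initially, and each operation preserves it:

- Trimming preserves it by (1).
- For R2 on an unsealed carrier, only vertices of $H$ are summed out, so the sum factors over components.
- For R2 on a sealed carrier, use (2) together with (4) for the old cell and for each new cell before trimming.
- For R3, use Lemma 1a).
- For R4, no other factor depends on $u$, so we can sum $u$ out of its own factor. ∎

**Proof of soundness.** A final sealed cell has one piece, and its factor depends only on its scope. The factor of an unsealed cell is a product over its pieces, because only $H\setminus T$ is summed out. So the ordinary cells contribute to $\log p(L)$ a sum of functions on cliques of $\Gamma$.

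The remaining contribution is $\sum_{v\in J\cap L}\log p_v$. By (3), $\Delta_{uw}$ annihilates it whenever $u,w$ are nonadjacent in $\Gamma$. The pairwise Markov property now shows that every accepted query holds. ∎

**Running time.** R1 deletes each edge at most once. Its tests, and those of Step 3, are rational linear algebra. Each use of R2–R4 decreases $\sum_{\text{cells}}|R|(|R|+|F|)$, which starts at no more than $2|V|^2$.

## CPS Is Complete

Suppose CPS rejects. Take a shortest path $u_0,\dots,u_m$ from $X$ to $Y$ in $\Gamma-Z$. Its inner vertices lie in $L\setminus T$, which is disjoint from $H$. We construct a positive Markov distribution that satisfies $\Sigma$ and violates the query.

The value of each vertex will be a tuple of **signs** in $\{-1,1\}$. Signs are created in batches. A batch at $v$ has a positive kernel that reads only earlier signs at $v$ and signs at parents of $v$. Any such construction is positive and Markov.

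Begin with an independent uniform sign $s_i$ at each $u_i$. We add further signs by two devices.

**Parity device.** Take an ordinary cell $(R,F)$ and some signs to be read. Each is stored at a scope vertex $u$ and is assigned to a vertex $v\in F$ with $u\in Fa(v)$.

At each $v\in F$, create one **edge sign** for every edge from $v$ into $F$. If $v\in R$, also create one **output**. Trimming ensures that this batch is nonempty.

Let $\chi_v$ be the product of the batch at $v$, the device's edge signs entering $v$, and the signs assigned to $v$. Give the batch density $1+\theta\chi_v$ relative to the uniform distribution, where $0<\theta<1$. Then $\chi_v=1$ with probability $(1+\theta)/2$. Every edge sign occurs twice in the product of the $\chi_v$, so
$$\prod_{v\in F}\chi_v=\prod(\text{outputs})\cdot\prod(\text{signs read}).\tag{5}$$

**Coupling device.** Let $v\in J$, and let $\alpha,\beta$ be signs at distinct vertices of $Fa(v)$. To **insert** $t\alpha\beta$ at $v$, create a sign $\gamma$ at $v$ with kernel
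$$\frac{\exp(\lambda\alpha\gamma+\mu\beta\gamma)}{2\cosh(\lambda\alpha+\mu\beta)},\qquad\text{where}\quad \frac12\log\frac{\cosh(\lambda-\mu)}{\cosh(\lambda+\mu)}=t.$$
Every real $t$ is attained with $\mu=\pm\lambda$. Up to a constant, the logarithm of the kernel is $t\alpha\beta+\lambda\alpha\gamma+\mu\beta\gamma$.

If $\alpha$ is stored at a parent $u$ of $v$, we **balance** the term $\lambda\alpha\gamma$ as follows. Since R1 no longer applies, some $x\in\mathcal X_{uv}$ has $x_v=\lambda$. Insert $x_w\alpha\gamma$ at every $w\ne v$ with $x_w\ne0$. Treat $\mu\beta\gamma$ in the same way. Each such $w$ is a child of $v$, so the recursion ends.

To **copy** a sign $\alpha$ to a child $v\in J$, create $\gamma$ at $v$ with kernel $e^{\lambda\alpha\gamma}/(2\cosh\lambda)$, and balance the term $\lambda\alpha\gamma$.

**Stage 1: Link the path.** Treat each edge $u_{i-1}-u_i$ separately.

- If it comes from a piece $K$, install a new parity device for that cell with $\theta=1/2$. Assign $s_{i-1}$ and $s_i$ to vertices of $K$.
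- Otherwise, choose $x\in\mathcal X_{u_{i-1}u_i}$ with $t_i=\sum_{v\in J\cap L}x_v\ne0$. Insert $x_vs_{i-1}s_i$ at every $v$ with $x_v\ne0$.

Let $\Xi$ be all signs now stored in $L$, other than the $s_i$.

**Lemma 4.** The conditional mutual information $\eta=I(s_0;s_m\mid\Xi)$ is positive.

*Proof.* Sum out the signs stored outside $L$, one link at a time.

For a parity link, these are edge signs, and they include all those stored in $H\setminus T$. Group the vertices of the carrier by connectivity through the summed signs. Up to a constant, each group $Q$ leaves the factor $1+2^{-|Q|}\prod_{v\in Q}\chi_v$. One group contains $K$. For fixed $\Xi$, its factor is $1\pm2^{-|Q|}s_{i-1}s_i$, and the other factors are constant.

For a coupling link, the signs outside $L$ sum out to 1, because all parents of $J\cap L$ lie in $L$. For fixed $\Xi$, what remains is $e^{t_is_{i-1}s_i}$ times positive functions of the two signs separately.

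Each link is thus an invertible $2\times2$ matrix. Given $\Xi$, the joint distribution of $s_0,s_m$ is proportional to the product of these matrices. It has rank two, so the signs are dependent. ∎

**Stage 2: Reveal $\Xi$ to $T$.** For each $\alpha\in\Xi$ stored outside $T$, install one new parity device for every ordinary cell. Then **deliver** $\alpha$ and all the outputs of these devices. A sign stored at $u\in L$ is delivered as follows.

- If $u\in T$, leave it there.
- Otherwise, since R4 no longer applies, some cell has $u$ in its scope and a child $v$ of $u$ in its carrier.
  - If this cell is ordinary, assign the sign to $v$ in its new device.
  - If it is not, copy the sign to $v\in J\cap L$ and deliver the copy.

Every delivery moves forward in the DAG, so the construction is acyclic and ends.

Suppose every $\chi_v$ in these devices equals 1 and every copy agrees with its original. Multiplying (5) over the devices shows that $\alpha$ equals the product of the delivered signs left in $T$. This event has probability tending to 1 as the Stage 2 parameters $\theta$ tend to 1 and the copy strengths $\lambda$ tend to infinity.

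**The query fails.** Let $\Lambda$ be all signs stored in $T$ except $s_0$ and $s_m$. The range of $\Xi$ was fixed in Stage 1, and $\Lambda$ determines $\Xi$ with arbitrarily small error. By Fano's inequality, we can fix the Stage 2 parameters so that the conditional entropy satisfies $\operatorname{Ent}(\Xi\mid\Lambda)<\eta$.

Stage 2 reads no Stage 1 signs outside $\Xi$, and none of the $s_i$. Hence $I(s_0;s_m\mid\Xi,\Lambda)=\eta$. The chain rule gives
$$I(s_0;s_m\mid\Lambda)\ \ge\ \eta-\operatorname{Ent}(\Xi\mid\Lambda)\ >\ 0.$$
By weak union, $X\perp\!\!\!\perp Y\mid Z$ would imply $s_0\perp\!\!\!\perp s_m\mid\Lambda$. So the query fails.

**The list $\Sigma$ holds.** We check the two conditions of Lemma 2.

For ii), no ordinary carrier meets $J$. So each $\log p_v$ with $v\in J$ is a constant plus a linear combination of products of two signs. For two signs at distinct vertices $u,w$, their coefficients form a vector in $\mathcal X_{uw}$, by construction. If $u,w$ lie on opposite sides of $\sigma$, these coefficients sum to zero over $J_\sigma$. This proves ii).

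For i), fix a large block $D$. A parity device with carrier $F$ contributes $\prod_{v\in F\cap D}(1+\theta\chi_v)$ to the kernels of $D$. Its edge signs and outputs stored in $H$ are read by no other device. We can therefore average over those in $D\cap H$ separately for each device.

Expand the product, and consider the term of a nonempty set $F'\subseteq F\cap D$.

- Suppose $F'\ne F$. Since $F$ has one component, some edge of $F$ with its tail in $H$ has exactly one end in $F'$. That tail lies in $D$, because $D$ is closed. The edge sign occurs once, so the term averages to zero.
- Suppose $F'=F$ and $F$ is unsealed. An output stored in $H\cap T$ occurs once, so the term again averages to zero.

The device thus contributes a constant unless $F$ is sealed and $F\subseteq D$. In that case its contribution is proportional to $1+\theta^{|F|}\prod_{v\in F}\chi_v$. By (5), this depends only on the scope of the cell, which avoids $H$.

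Since R3 no longer applies, all the roots lie on one side of the statement of $D$. No input lies on the other side. Every contribution therefore splits, and so does $q_D$. This completes the proof of Theorem 1. ∎

## Beyond Admissible Lists

Without (A1), the problem contains unrestricted implication for positive distributions. Let $G$ consist of one parent $h$ and $n$ children. Every list of statements about the children satisfies (A2).

Every positive distribution of the children also occurs. Let $h$ be an $n$-tuple whose coordinates pass to the children through positive channels close to the identity. Inverting these channels gives the required positive distribution of $h$.

Without (A2), no polynomial-time algorithm exists unless P = PSPACE.

**Theorem 2.** It is PSPACE-hard to decide whether a DAG and a list of marginal independences force a marginal independence between two vertices, over strictly positive finite-valued distributions. Such lists always satisfy (A1).

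*Proof.* We reduce from quantified Boolean formulas [Stockmeyer and Meyer'73]. Let $\ell$ range over the literals and one extra symbol $*$. Let $S$ range over sets of these that contain $*$.

A **gadget** is a DAG with a source $o$, sinks $t_\ell$, and a list of marginal statements. A **model** is a positive Markov distribution satisfying the list. The gadget **computes** a Boolean function $f$ if:

- when $f(S)=0$, every model has $o\perp\!\!\!\perp t_S$;
- when $f(S)=1$, some model makes $o$ a uniform sign that is dependent on $t_S$.

The graph whose only edge is $o\to t_\ell$, with an empty list, computes whether $\ell\in S$.

*Combining gadgets.* Take gadgets computing $f_1$ and $f_2$, which are either disjoint or identical. Write $o^j,t^j_\ell$ for their sources and sinks. Fix sets of literals $E_1,E_2$, and put $S_j=S\cup E_j$. Add new vertices and the edges
$$o\to h\to u_j\to o^j,\qquad t^j_\ell\to t_{j,\ell}\to t_\ell,\qquad t_{j,\ell}\to t_*\ \text{ for }\ell\in E_j.$$
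Let $N_j$ be the set of all $t_{j,\ell}$, and add the statement
$$\{u_1\}\cup N_1\ \perp\!\!\!\perp\ \{u_2\}\cup N_2.$$
We claim that this gadget computes $f_1(S_1)\vee f_2(S_2)$. If we also add $o\perp\!\!\!\perp u_1$ and $o\perp\!\!\!\perp u_2$, it computes $f_1(S_1)\wedge f_2(S_2)$.

*Value 0.* Every model restricts to a model of each old gadget and satisfies
$$p(o,u_1,u_2,N_1,N_2)=p(o,u_1,u_2)\,p(N_1\mid u_1)\,p(N_2\mid u_2).$$
The parents of $t_S$ form the sets $N_j'=\{t_{j,\ell}:\ell\in S_j\}$. If $f_j(S_j)=0$, then $o^j\perp\!\!\!\perp t^j_{S_j}$, so $u_j\perp\!\!\!\perp N_j'$ by data processing.

If this holds for both $j$, then $o\perp\!\!\!\perp t_S$. In the conjunction gadget, one $j$ suffices, since the other $u$ is independent of $o$.

*Value 1.* A noisy copy keeps its input with probability $1/2$ and is otherwise uniform.

For a conjunction, let $h=(h_1,h_2)$ be two signs with density $1+\frac12oh_1h_2$, and let $u_j$ be a noisy copy of $h_j$. For a disjunction with, say, $f_1(S_1)=1$, pass noisy copies from $o$ through $h$ to $u_1$, and let $u_2$ be an independent uniform sign.

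Run a model of each old gadget with its source set to a noisy copy of $u_j$. Use a model witnessing $f_j(S_j)=1$ where that holds, and independent uniform signs otherwise. If the gadgets coincide, each vertex stores its values from both runs.

Let $t_{j,\ell}$ be a noisy copy of $t^j_\ell$ in run $j$. Let each new sink store noisy copies of its parents. The two runs are independent, so all listed statements hold.

If $f_j(S_j)=1$, some function of $t^j_{S_j}$ in run $j$ has conditional mean equal to that run's source sign. Noisy copying is an invertible linear map on distributions, so some function $g_j$ of the run-$j$ coordinates of $t_S$ has the same property. Then $E[og_1]\ne0$ for the disjunction, and $E[og_1g_2]\ne0$ for the conjunction. This proves the claim.

*The reduction.* Build the quantifier-free part, in negation normal form, from disjoint gadgets with $E_1=E_2=\emptyset$. Then process the quantifiers from the inside out. For a variable $z$, combine the current gadget with itself using $E_1=\{z\}$ and $E_2=\{\neg z\}$. Use disjunction for $\exists$ and conjunction for $\forall$.

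Each step adds linearly many vertices and at most three statements. In the final gadget, $o\perp\!\!\!\perp t_*$ is forced exactly when the formula is false. ∎

## References

Drton, M., L. Henckel, B. Hollering, and P. Misra. "Faithlessness in Gaussian graphical models." arXiv:2404.05306, 2024.

Geiger, D., A. Paz, and J. Pearl. "Axioms and algorithms for inferences involving probabilistic independence." Information and Computation 91, 1991.

Geiger, D., and J. Pearl. "Logical and algorithmic properties of conditional independence and graphical models." Annals of Statistics 21, 1993.

Geiger, D., T. Verma, and J. Pearl. "Identifying independence in Bayesian networks." Networks 20, 1990.

Lauritzen, S. Graphical Models. Oxford University Press, 1996.

Lee, K., and M. Kocaoglu. "RCPC: A sound causal discovery algorithm under orientation unfaithfulness."

Li, C. T. "A pair of Bayesian network structures has undecidable conditional independencies." arXiv:2405.07107, 2024.

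Ramsey, J., P. Spirtes, and J. Zhang. "Adjacency-faithfulness and conservative causal inference." UAI, 2006.

Shpitser, I., and J. Pearl. "Identification of joint interventional distributions in recursive semi-Markovian causal models." AAAI, 2006.

Spohn, W. "On the properties of conditional independence." In Patrick Suppes: Scientific Philosopher, Vol. 1. Kluwer, 1994.

Stockmeyer, L., and A. Meyer. "Word problems requiring exponential time." STOC, 1973.

Tian, J., and J. Pearl. "On the testable implications of causal models with hidden variables." UAI, 2002.

Verma, T., and J. Pearl. "Equivalence and synthesis of causal models." UAI, 1990.
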